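\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\title{A Square-Root Law for the Geometry of Interpolation Sets\\ Selected in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis sketching, like \texttt{POUNDers}, reuses function values by scanning a bank of $N$ points and keeping each point whose QR pivot is at least $\theta$. In dimension $n$, the geometry constant of the selected set can be about $\theta^{-n}$. We determine how much is gained by scanning the bank in random order. For every bank, the constant is then at most $(5\sqrt n/\theta)^{O(\sqrt{n\ln N})}$ with high probability. Conversely, for polynomially small $\theta$, we construct banks on which it is at least $\theta^{-\Omega(\sqrt{n\ln N/\ln n})}$ for almost all orders. For banks of polynomial size, shuffling therefore replaces the exponent $n$ by $\sqrt n$, up to a factor $O(\sqrt{\ln n})$. For fixed $\theta$, we show that shuffling makes the constant quasi-polynomial.
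\end{abstract}

\section{Introduction}
Model-based methods for derivative-free optimization (DFO) minimize a function $f:\R^n\to\R$ by repeatedly interpolating it near an incumbent point. When $f$ is expensive, they draw as many interpolation points as possible from a bank of earlier evaluations. The accuracy of the model depends on how far the chosen points are from affine dependence.

A common selection rule makes one pass through the bank. It keeps a point if its scaled displacement from the incumbent has distance at least $\theta$ from the span of the displacements already kept. We call this rule the \emph{pivot test}. In Menickelly's basis sketching method, the pivot test determines the subspace on which a model is available without new evaluations \cite[Algorithm~2]{Men}. It is also the means of bounding the geometry constant $\Lambda$ that enters the model error in \cite[Theorem~1]{Men}.

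Basis sketching randomizes the directions that are added to this subspace, but it scans the bank in a fixed order. We ask what happens when the order is randomized too. \emph{How large can the geometry constant be if the bank is shuffled before the pivot test is applied?}

\subsection{Related Work}
The pivot test in \cite{Men} descends from \texttt{ORBIT}, \texttt{MNH} and \texttt{POUNDers} \cite{WRS,MNH,POUND}; see \cite{CSV} for related pivoting procedures. Its standard justification is a determinant bound that is exponential in $n$ \cite{WRS}. The same rule is known in kernel methods as the approximate linear dependence test \cite{EMM}. We know of no earlier improvement on the exponential bound for a random order.

Better geometry can be obtained by changing the algorithm. Methods that exchange points give polynomial bounds, both for rank-revealing QR factorizations \cite{GE} and for DFO \cite{CS,CSS}. Always taking the largest pivot does not, as Kahan's example shows \cite{Kahan}.

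Random pivoting has been studied extensively for low-rank approximation \cite{CETW,Stein,Epp}. Those analyses bound the residual left by the selected columns, whereas our concern is their smallest singular value. Closest to our lower bound is the work of Shah and Urschel \cite{SU}, who show that Gaussian elimination with randomized partial pivoting can have nearly exponential growth. Their algorithm has no acceptance threshold, and our upper bound shows that the pivot test behaves differently.

\subsection{Motivation}
The usual bad example for the pivot test is a chain in which each point nearly lies in the span of its predecessors. The chain must be scanned in the right order, since otherwise some pivot falls below $\theta$ and a link is rejected. In other greedy algorithms, such as the one for maximal independent sets, a random order cuts all chains of dependence to logarithmic length \cite{FN}. One might therefore expect a shuffle to reduce the exponent $n$ to a power of $\ln N$. We will see that a shuffle always helps, but by much less than this analogy suggests.

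\subsection{Contributions and Organization}
Write the geometry constant as $\Lambda=\theta^{-\chi}$. For small $\theta$ and a given order, the worst value of $\chi$ is essentially $n$. Our main result is that, for a random order, the worst-case value attained with high probability satisfies
\begin{equation}\label{eq:main}
c_0\sqrt{\frac{n\ln N}{\ln n}}\ \le\ \chi\ \le\ C_0\sqrt{n\ln N}.
\end{equation}
Here $c_0,C_0>0$ are absolute constants, $\theta\le n^{-11}$, and $n^3\le N\le\exp(n/\ln^4n)$. The lower bound also holds for every other way of randomizing the order without looking at the points.

Section~\ref{sec:prelim} relates $\Lambda$ to model error and reviews the case of a given order. Section~\ref{sec:upper} proves the upper bound, which needs no restriction on $N$ or $\theta$, and gives a quasi-polynomial bound for fixed $\theta$. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:practical} discusses the consequences for basis sketching.

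\section{Preliminaries on the Pivot Test}\label{sec:prelim}
We first define the geometry constant and then recall its worst case when no randomization is used. Unless marked otherwise, norms are Euclidean or spectral.

\subsection{The Geometry Constant}
Let $x$ be the incumbent and let $\rho$ be the radius within which points may be reused. In \cite{Men}, $\rho=c\Delta$, where $\Delta$ is the trust-region radius. Write the eligible points as $x+\rho y_i$. A \emph{bank} is thus a list $y_1,\dots,y_N$ in the unit ball of $\R^n$.

\begin{definition}
Let $\theta\in(0,1)$. The \emph{pivot} of a point is its distance from the linear span of the points accepted so far. The \emph{pivot test} scans the bank once and accepts each point whose pivot is at least $\theta$. If $B\in\R^{n\times p}$ has the accepted points as its columns, the \emph{geometry constant} is
\[
\Lambda=\|B^+\|=1/\sigma_{\min}(B).
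\]
We set $\Lambda=1$ if $p=0$. The \emph{shuffled} test scans the bank in a uniformly random order.
\end{definition}

Linear interpolation on the accepted points gives the gradient estimate
\[
\hat g=\rho^{-1}(B^+)^\top\big(f(x+\rho y_i)-f(x)\big)_{i\text{ accepted}}.
\]
Let $\Pi$ be the orthogonal projector onto the range of $B$. The following elementary estimate shows that both upper and lower bounds on $\Lambda$ are statements about model error.

\begin{proposition}\label{prop:error}
If $p\ge1$, then
\[
\frac{\theta^2}{32}\,\Lambda L\rho\ \le\ \sup_f\|\hat g-\Pi\nabla f(x)\|\ \le\ \frac{\sqrt p}{2}\,\Lambda L\rho,
\]
where the supremum is over functions with $L$-Lipschitz gradient.
\end{proposition}

\begin{proof}
The error is $\rho^{-1}(B^+)^\top$ applied to the vector of first-order Taylor remainders. Each remainder is at most $L\rho^2/2$ in magnitude, which gives the upper bound.

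For the lower bound, choose a unit vector $b$ with $\|(B^+)^\top b\|=\Lambda$. The function $\psi(w)=\max\{0,1-\|w\|^2\}^2$ has an $8$-Lipschitz gradient. Put $R=\theta\rho/2$ and
\[
f(w)=\frac{LR^2}{8}\sum_{i\text{ accepted}}b_i\,\psi\Big(\frac{w-x-\rho y_i}{R}\Big).
\]
The accepted points and the origin are pairwise at least $\theta$ apart. Hence the bumps have disjoint interiors and vanish near $x$. So $\nabla f$ is $L$-Lipschitz, $\nabla f(x)=0$, and $\|\hat g\|=\theta^2\Lambda L\rho/32$.
\end{proof}

\subsection{Scanning in a Given Order}
We will use a classical determinant estimate; see, e.g., \cite{HP}.

\begin{lemma}\label{lem:vol}
If $X$ has $p$ independent columns of norm at most one, then $\sigma_{\min}(X)\ge\sqrt{\det(X^\top X)/e}$.
\end{lemma}

\begin{proof}
The case $p=1$ is clear. Otherwise, the squares of the other $p-1$ singular values sum to at most $p$. Their product is therefore at most $(p/(p-1))^{p-1}\le e$.
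\end{proof}

Since $\sqrt{\det(B^\top B)}$ is the product of the accepted pivots, every order gives $\Lambda\le\sqrt e\,\theta^{-n}$. This is nearly attained by the chain
\[
y_1=\theta e_1,\qquad y_j=\theta e_j-\sqrt{1-\theta^2}\,e_{j-1}\quad(2\le j\le n).
\]
In this order all pivots equal $\theta$, and the corner entry of $B^{-1}$ is $\theta^{-n}(1-\theta^2)^{(n-1)/2}$.

\section{Upper Bounds for a Shuffled Bank}\label{sec:upper}
Section~\ref{sec:sqrt} gives a bound whose logarithm grows only logarithmically in $1/\theta$. Section~\ref{sec:fixed} trades a worse dependence on $\theta$ for a better dependence on $n$.

Both use the following description of the shuffled test. Let $r_i(k)$ be the distance of $y_i$ from the span of the first $k$ accepted points, and call
\[
\cA_k=\{i:r_i(k)\ge\theta\}
\]
the \emph{active set}. These sets decrease with $k$. A point that has been scanned is inactive, whether it was accepted or rejected. Consequently, given the first $k$ accepted points, \emph{the next accepted point is uniform on $\cA_k$}, and the test accepts nothing more once $\cA_k$ is empty.

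\subsection{Arbitrary Thresholds}\label{sec:sqrt}
\begin{theorem}\label{thm:upper}
Let $\theta,\delta\in(0,1)$ and $H=1+\ln N$. For every bank, the shuffled test satisfies
\[
\Lambda\le\Big(\frac{5\sqrt n}{\theta}\Big)^{3\sqrt{nH}+1+\ln(1/\delta)}
\]
with probability at least $1-\delta$.
\end{theorem}

The idea is that a uniformly chosen active point is unlikely to have lost much of its pivot during the last few acceptances. Lemma~\ref{lem:vol} is therefore efficient on short blocks of accepted points.

\begin{proof}
Let $i_1,\dots,i_p$ be the accepted indices. Split them into consecutive blocks of length $b$, of which the last may be shorter. Let $\beta(k)=b\lfloor(k-1)/b\rfloor$ be the number of acceptances before the block containing $k$. Define
\[
X_k=\frac{1}{\ln(1/\theta)}\ln\frac{r_{i_k}(\beta(k))}{r_{i_k}(k-1)}\in[0,1],
\]
and set $X_k=0$ for $p<k\le n$. We first show that, for every order,
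\begin{equation}\label{eq:blocks}
\Lambda\le(5\sqrt n/\theta)^{\lceil n/b\rceil}\,\theta^{-\sum_kX_k}.
\end{equation}

Let $C$ be the matrix of one block and $B_1$ the matrix of all earlier blocks. Let $C'$ be the projection of $C$ onto the orthogonal complement of the range of $B_1$. The columns of $C'$ have norm at least $\theta$. After they are normalized, their successive pivots are the numbers $\theta^{X_k}$. Lemma~\ref{lem:vol} gives
\[
\Lambda':=\|(C')^+\|\le\sqrt e\,\theta^{-1}\prod_{k\text{ in the block}}\theta^{-X_k}.
\]
For the first block, $C'=C$. For a later block, put $\Lambda_1=\|B_1^+\|$ and suppose that $\|B_1v+Cw\|=1$. Then $\|w\|\le\Lambda'$ and $\|v\|\le\Lambda_1(1+\sqrt n\Lambda')$. Since $\Lambda_1,\Lambda'\ge1$, we obtain $\|[B_1\ C]^+\|\le3\sqrt n\,\Lambda_1\Lambda'$. Induction over the blocks and $3\sqrt e\le5$ prove \eqref{eq:blocks}.

Next we bound $\sum_kX_k$. For $l\ge1$ and $i\in\cA_l$, put
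\[
\epsilon_i(l)=\frac{\ln\big(r_i(l-1)/r_i(l)\big)}{\ln(1/\theta)},
\]
and put $\epsilon_i(l)=0$ otherwise. By telescoping, $\sum_l\epsilon_i(l)\le1$. If $\cA_{k-1}$ is nonempty, the conditional mean of $X_k$ given the earlier acceptances is
\[
\mu_k=\frac1{|\cA_{k-1}|}\sum_{i\in\cA_{k-1}}\ \sum_{l=\beta(k)+1}^{k-1}\epsilon_i(l).
\]
Otherwise $\mu_k=0$.

For $i\in\cA_0$, let $a_i$ be the size of the last active set containing $i$. List these indices in decreasing order of the time at which they become inactive. The $j$th index in the list has $a_i\ge j$, so $\sum_i1/a_i\le H$. Each $\epsilon_i(l)$ occurs in at most $b-1$ of the $\mu_k$, with a coefficient at most $1/a_i$. Hence, on every sample path,
\[
\sum_k\mu_k\le(b-1)H.
\]
Because $e^t\le1+2t$ on $[0,1]$, the process $\exp\big(\sum_{l\le k}(X_l-2\mu_l)\big)$ is a supermartingale. By Markov's inequality,
\[
\sum_kX_k\le2(b-1)H+\ln(1/\delta)
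\]
with probability at least $1-\delta$. Substituting in \eqref{eq:blocks} with $b=\lceil\sqrt{n/H}\,\rceil$ completes the proof.
\end{proof}

\subsection{Fixed Thresholds}\label{sec:fixed}
\begin{theorem}\label{thm:fixed}
Let $\theta\in(0,1)$ and $\delta\in(0,1/2)$. For every bank, the shuffled test satisfies
\[
\ln\Lambda\le\frac4{\theta^2}\,\ln\Big(1+\frac n\delta\Big)\ln\frac{eN}{\theta^2}
\]
with probability at least $1-2\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. For fixed $\theta<1/\sqrt2$ and banks of polynomial size, shuffling thus turns an exponential worst case into $n^{O(\ln n)}$.

\section{A Bank That Is Bad in Almost Every Order}\label{sec:lower}
We now show that the square root in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
There are an absolute constant $c_0>0$ and a sequence $\varepsilon_n\to0$ with the following property. If $n$ is sufficiently large, $n^3\le N\le\exp(n/\ln^4n)$ and $0<\theta\le n^{-11}$, then there is a bank of $N$ points in $\R^n$ for which the shuffled test satisfies
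\[
\Lambda\ge\theta^{-c_0\sqrt{n\ln N/\ln n}}
\]
with probability at least $1-\varepsilon_n$.
\end{theorem}

We describe the plan informally. We want the links of a chain to enter the accepted span one at a time, in the right order. A link can be delayed by hiding it in a subspace of dimension $m$, which takes $m$ generic points to span. But the resulting delay has relative fluctuation $m^{-1/2}$, so separating $\ell$ links at comparable times in this way costs about $\ell^3$ dimensions.

To reduce the cost to about $\ell^2$, we make all $\ell$ links wait on the same random counter. We arrange the bank in rows and columns. The columns fill up at random times, and the $a$th row releases its link when a number of columns proportional to $a$ are full. This mechanism is analogous to the erasure decoding of irregular product codes \cite{AEMS}. The main work is to show that partly filled columns never cause a nonzero pivot to fall below $\theta$.

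Section~\ref{sec:construction} gives the construction, Section~\ref{sec:closed} tracks what has been spanned, and Section~\ref{sec:pivots} bounds the pivots. Throughout, $n$ is large and all estimates are uniform in $N$ and $\theta$.

\subsection{Construction}\label{sec:construction}
Set
\[
q=\lceil3\ln n\rceil,\quad D=25q,\quad M=\Big\lfloor\frac{\ln N}{14}\Big\rfloor,\quad
\ell=\Big\lfloor\sqrt{\frac n{28MD}}\Big\rfloor,\quad K=D\ell,\quad J=M\ell,\quad G=\frac1{n^{10}\theta}.
\]
The hypotheses of Theorem~\ref{thm:lower} imply
\begin{equation}\label{eq:params}
M\ge1,\qquad \ell\ge12\ln n,\qquad G\ge\theta^{-1/11}\ge n,\qquad J=\Theta\big(\sqrt{n\ln N/\ln n}\big).
\end{equation}

There are $M$ \emph{stages}, each with $\ell$ \emph{rows} and $K$ \emph{columns}. Number the rows $1,\dots,J$, stage by stage. If $j$ is the $a$th row of its stage, put $d_j=Da$. Give each column $i$ a size $m_i$ so that, in each stage, every value in $\{2\ell+1,\dots,27\ell\}$ occurs exactly $q$ times.

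Choose the following mutually orthogonal subspaces of $\R^n$:
\begin{itemize}
\item a space with orthonormal basis $e_1,\dots,e_J$;
\item a private space of dimension $d_j-1$ for each row $j$;
\item a private space of dimension $m_i$ for each column $i$.
\end{itemize}
Their total dimension is at most $28MD\ell^2\le n$. With $e_0=0$, define the \emph{links}
\[
u_j=G^{-1}e_j-e_{j-1}\qquad(1\le j\le J).
\]

Let $R_j:\R^{d_j}\to\R^n$ be the linear map that sends the first $d_j-1$ coordinates isometrically onto the private space of row $j$ and sends the last basis vector to $u_j$. For each column $i$ and row $j$ of the same stage, draw an independent standard Gaussian vector $\xi_{ij}\in\R^{d_j}$. Let $T_i:\R^{m_i+\ell}\to\R^n$ send the first $m_i$ coordinates isometrically onto the private space of column $i$. Its remaining $\ell$ basis vectors are indexed by the rows $j$ of the stage, and $T_i$ sends the one indexed by $j$ to $R_j\xi_{ij}$.

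Each column of stage $\sigma$ receives \emph{arrivals} according to an independent Poisson process of rate $100^{1-\sigma}$. An arrival at column $i$ is the point
\[
y=T_iz/n,
\]
where $z$ is an independent uniform unit vector in $\R^{m_i+\ell}$. The bank consists of the first $N$ arrivals. Given the $\xi_{ij}$, successive arrivals are independent and identically distributed. Scanning them in order of arrival therefore has the same law as scanning them after a shuffle.

Since $K\le\sqrt{nD}$, we have $\E\sum_{i,j}\|\xi_{ij}\|^2\le Kn=o(n^2)$. So with probability $1-o(1)$,
\begin{equation}\label{eq:xi}
\sum_{i,j}\|\xi_{ij}\|^2\le n^2/16.
\end{equation}
As $\|R_j\|\le\sqrt2$, this implies $\|T_i\|\le n$, and the bank then lies in the unit ball.

\subsection{Closed Rows and Columns}\label{sec:closed}
At a given time, let $\nu_i$ be the number of arrivals so far at column $i$. Declare all rows and columns \emph{open}, and then apply the following rules until neither changes anything:
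\begin{itemize}
\item close column $i$ if $\nu_i$ is at least $m_i$ plus the number of open rows in its stage;
\item close row $j$ if at least $d_j$ columns of its stage are closed.
\end{itemize}
The rules are monotone. Hence the result does not depend on the order in which they are applied, and the closed sets grow with time.

\begin{lemma}\label{lem:closed}
Almost surely, at all times, the span of the arrivals contains the range of $T_i$ for every closed column $i$ and the range of $R_j$ for every closed row $j$.
\end{lemma}

\begin{proof}
We use induction over the applications of the rules. When column $i$ is closed, delete from its vectors $z$ the coordinates of the rows already closed. At most $\nu_i$ coordinates remain, so the shortened vectors almost surely span their space. The map $T_i$ sends the deleted coordinates into ranges of closed rows, which are in the span by induction. Hence the whole range of $T_i$ is in the span.

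When row $j$ is closed, the span contains $R_j\xi_{ij}$ for at least $d_j$ columns $i$. Almost surely, any $d_j$ of these vectors $\xi_{ij}$ span $\R^{d_j}$.
\end{proof}

\begin{lemma}\label{lem:times}
With probability $1-o(1)$, the arrival times have the following properties.
\begin{enumerate}
\item[(a)] At all times, in each stage, and for each integer $v>-\ell$, at most $3q$ columns have $m_i-\nu_i=v$.
\item[(b)] While a stage $\sigma<M$ has an open column, every column of stage $\sigma+1$ has $\nu_i\le\ell$.
\item[(c)] After the first $N$ arrivals, every row is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (a) holds initially. It can first fail only when some column $i$ jumps to a value $v>-\ell$ that at least $3q$ other columns of its stage already have. There are at most $28\ell MK\le n$ pairs $(i,v)$ to consider. The time of this jump is independent of the other columns. Given that time, the number $Z$ of other columns of the stage at $v$ is a sum of independent indicators. Its mean is at most $q$, because these columns have equal rates and each size occurs $q$ times. Thus
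\[
\Pr(Z\ge3q)\le3^{-3q}\,\E3^Z\le(e^2/27)^q\le n^{-3}.
\]
A union bound proves (a).

Put $t_\sigma=50\ell\cdot100^{\sigma-1}$. At time $t_\sigma$, the counts in stage $\sigma$ are Poisson with mean $50\ell$, and those in stage $\sigma+1$ are Poisson with mean $\ell/2$. By Chernoff's bounds, each of the former is at least $28\ell$ and each of the latter is at most $\ell$, except with probability $e^{-\ell/6}\le n^{-2}$ apiece. So with probability $1-o(1)$ all these inequalities hold. In that case stage $\sigma$ is entirely closed at time $t_\sigma$, which gives (b).

Finally, the expected number of arrivals up to time $t_M$ is at most $K\ell\,100^M\le nN^{1/3}\le N/n$. Markov's inequality gives (c).
\end{proof}

\subsection{No Pivot Is Small}\label{sec:pivots}
We use the mean of the inverse Wishart distribution \cite[Section~3.2]{Muir}: if $X$ is a $k\times s$ standard Gaussian matrix with $s\ge k+2$, then $\E(XX^\top)^{-1}=I/(s-k-1)$. Consequently, if $b$ is independent of $X$, the minimum-norm solution of $Xw=b$ satisfies
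\begin{equation}\label{eq:wishart}
\E\|w\|^2=\frac{\E\|b\|^2}{s-k-1}.
\end{equation}

\begin{lemma}\label{lem:pivot}
Condition on arrival times satisfying (a) and (b) of Lemma~\ref{lem:times}. Fix an arrival $y$ at a column that is open just before this arrival. Except with probability $O(n^{-2}\ln n)$, the distance of $y$ from the span of all earlier arrivals is at least $\theta$.
\end{lemma}

\begin{proof}
Let the arrival be at column $i^*$ of stage $\sigma$. All counts refer to the moment just before it. We construct a vector $g$ of moderate norm that is orthogonal to all earlier arrivals but not to $y$.

\emph{Step 1: the equations.} For $g\in\R^n$, write $v_j=R_j^\top g$. The last coordinate of $v_j$ is $\langle g,u_j\rangle$. The vector $T_i^\top g$ consists of the component of $g$ in the private space of column $i$, followed by the numbers $\langle\xi_{ij},v_j\rangle$.

For an open column $i$, delete the coordinates of closed rows from its $\nu_i$ vectors $z$, and let $U_i$ be the orthogonal complement of the shortened vectors. The $U_i$ are independent, uniformly distributed subspaces, of dimensions
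\[
s_i=m_i+\#\{\text{open rows in the stage of }i\}-\nu_i\ge1.
\]
Call $g$ \emph{admissible} if $v_j=0$ for closed rows, $T_i^\top g=0$ for closed columns, and $T_i^\top g\in U_i$ for open columns after the same deletion. An admissible vector is orthogonal to all earlier arrivals.

Admissibility depends on the earlier vectors $z$ only through the $U_i$. We may therefore generate each $U_i$ as the range of an independent standard Gaussian matrix with $s_i$ columns. Let $\Gamma_i$ be its first $m_i$ rows, and let $\gamma_{ij}^\top$ be its row indexed by the open row $j$. We will find vectors $v_j$ and $w_i\in\R^{s_i}$ such that, for every open row $j$ and every column $i$ of the same stage,
\begin{equation}\label{eq:cells}
\langle\xi_{ij},v_j\rangle=
\begin{cases}
\langle\gamma_{ij},w_i\rangle&\text{if $i$ is open},\\
0&\text{if $i$ is closed}.
\end{cases}
\end{equation}

\emph{Step 2: a solution.} Let $\kappa<K$ be the number of closed columns in stage $\sigma$. The open rows of this stage are those with $d_j>\kappa$. Write them as $j_0,\dots,j_0+\ell'-1$, where $\ell'\ge1$. Choose a unit vector $v_{j_0}$ orthogonal to the $\kappa$ vectors $\xi_{ij_0}$ of closed columns, as a function of those vectors alone. Let $t$ be its last coordinate. Prescribe the last coordinate of $v_{j_0+1}$ to be $-Gt$ if $j_0<J$, and the last coordinate of every other $v_j$ to be zero.

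List the open rows of stage $\sigma$ in increasing order. Insert each open column $i$ of the stage into this list so that exactly
\[
k_i=\min\big\{\ell',\ \max\{1,\lfloor(s_i-1)/2\rfloor\}\big\}
\]
rows precede it. Process the entries after $j_0$ in order, as follows.
\begin{itemize}
\item At a column $i$, let $w_i$ be the minimum-norm solution of the $k_i$ equations \eqref{eq:cells} for the preceding rows.
\item At a row $j$, let the first $d_j-1$ coordinates of $v_j$ be the minimum-norm solution of the equations \eqref{eq:cells} for the closed columns and the preceding open columns.
\end{itemize}

These systems are almost surely solvable. For a column, $k_i\le s_i$, and
\begin{equation}\label{eq:colslack}
s_i-k_i-1\ge k_i\qquad\text{if }s_i\ge3.
\end{equation}
Now consider a row $j=j_0+h$ with $1\le h<\ell'$. A column that precedes it has $1\le s_i\le2h+2$. Since $m_i-\nu_i=s_i-\ell'>-\ell$, property (a) bounds the number $f_j$ of such columns by $3q(2h+2)\le12qh$. The row has $d_j-1$ unknowns and $\kappa+f_j$ equations. Since $d_j\ge\kappa+1+Dh$,
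\begin{equation}\label{eq:rowslack}
(d_j-1)-(\kappa+f_j)-1\ge13qh-1\ge\max\{f_j,1\}.
\end{equation}

If $j_0+1$ belongs to stage $\sigma+1$, set $v_{j_0+1}=(0,\dots,0,-Gt)$ and set $v_j=0$ for the other rows of that stage. By (b), all rows and columns of that stage are open and $s_i\ge2\ell+1$. For each of its columns, let $w_i$ be the minimum-norm solution of all $k_i=\ell$ equations \eqref{eq:cells}. Then \eqref{eq:colslack} holds for these columns too. Set all remaining $v_j$ and $w_i$ to zero.

Define $g$ by giving it the component $Gt\,e_{j_0}$ in the span of $e_1,\dots,e_J$, the first $d_j-1$ coordinates of $v_j$ in the private space of row $j$, and $\Gamma_iw_i$ in the private space of each open column $i$. All other components are zero. The numbers $\langle g,u_j\rangle$ equal the prescribed last coordinates, so $R_j^\top g=v_j$ for all $j$. By \eqref{eq:cells}, $g$ is admissible.

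\emph{Step 3: the norm of $g$.} At most $6q$ open columns of stage $\sigma$ have $s_i\le2$. Except with probability $6qn^{-2}$, all of them satisfy $\|\gamma_{ij_0}\|\ge n^{-2}$. In this step we condition on such values of these vectors. Each of these columns has $k_i=1$, and hence $\E\|w_i\|^2\le n^4$.

The Gaussian vectors in any one equation of \eqref{eq:cells} are used only at the moment when that equation is solved. Each coefficient matrix is therefore independent of its right-hand side. Moreover, a term $\langle\xi_{ij},v_j\rangle$ or $\langle\gamma_{ij},w_i\rangle$ on a right-hand side has second moment $\E\|v_j\|^2$ or $\E\|w_i\|^2$, respectively.

Let $V$ be the largest second moment among the vectors already constructed. By \eqref{eq:wishart} and \eqref{eq:colslack}, a column with $s_i\ge3$ has $\E\|w_i\|^2\le V$. By \eqref{eq:wishart} and \eqref{eq:rowslack}, a row whose last coordinate is prescribed to be zero has $\E\|v_j\|^2\le V$. For the single row $j_0+1$, the prescribed coordinate has magnitude at most $G$. It adds an uncorrelated term of variance at most $G^2$ to each of at most $K$ right-hand sides, so $\E\|v_{j_0+1}\|^2\le V+(K+1)G^2$.

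By induction, all the second moments are at most $n^4+(K+1)G^2\le2n^4G^2$. Since $\Gamma_i$ is independent of $w_i$,
\[
\E\|g\|^2\le\Big(1+J+\sum_im_i\Big)\,2n^4G^2\le2n^5G^2.
\]
Thus $\|g\|\le n^4G$, except with a further probability $2n^{-3}$.

\emph{Step 4: the pivot.} One coordinate of $T_{i^*}^\top g$ is $\langle\xi_{i^*j_0},v_{j_0}\rangle$. This is standard normal because $i^*$ is open. So $\|T_{i^*}^\top g\|\ge n^{-2}$, except with probability $n^{-2}$. The vector $z$ in $y=T_{i^*}z/n$ is independent of $T_{i^*}^\top g$ and is a uniform unit vector in a space of dimension at most $n$. Hence $|\langle T_{i^*}^\top g,z\rangle|\ge n^{-3}\|T_{i^*}^\top g\|$, except with probability $n^{-5/2}$. Outside all the exceptional events, the distance in question is at least
\[
\frac{|\langle g,y\rangle|}{\|g\|}\ge\frac{n^{-2}\,n^{-3}\,n^{-1}}{n^4G}=\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
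By Lemma~\ref{lem:closed}, an arrival at a closed column lies in the span of the earlier arrivals. There are at most $\sum_i(m_i+\ell)\le n$ arrivals at open columns. By Lemmas~\ref{lem:times} and~\ref{lem:pivot}, with probability $1-o(1)$ the bound \eqref{eq:xi} holds, property (c) holds, and every arrival is at distance either zero or at least $\theta$ from the span of its predecessors.

On this event, induction shows that the accepted points always span the same space as the scanned points. By (c) and Lemma~\ref{lem:closed}, the range of $B$ contains every link. It therefore contains
\[
g^*=\sum_{j=1}^JG^je_j.
\]
We have $\langle g^*,u_1\rangle=1$ and $\langle g^*,u_j\rangle=0$ for $j\ge2$. So $g^*$ is orthogonal to all arrivals outside the first stage. An arrival $y$ at column $i$ of the first stage has $|\langle g^*,y\rangle|\le\|\xi_{i1}\|/n\le1$. It follows that
\[
\Lambda\ge\frac{\|g^*\|}{\|B^\top g^*\|}\ge\frac{G^J}{\sqrt n}\ge\theta^{-(J-1)/11}.
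\]
By \eqref{eq:params}, this is the claimed bound. It holds with probability $1-o(1)$ jointly over the bank and its shuffle. By averaging, it holds with probability $1-o(1)$ over the shuffle for some fixed bank in the unit ball.
\end{proof}

Three consequences deserve mention. First, Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} with $\delta=e^{-\sqrt n}$ prove \eqref{eq:main}.

Second, the lower bound holds for any distribution of scanning orders that is chosen without looking at the points. Relabeling the bank at random makes any such order uniform, so some fixed labeling is at least as bad.

Third, the factor $\theta^{-2}$ in Theorem~\ref{thm:fixed} cannot be replaced by a power of $\ln(1/\theta)$. Taking $n=\lfloor\theta^{-1/11}\rfloor$ and $N=n^3$ in Theorem~\ref{thm:lower} gives $\ln\Lambda\ge\theta^{-1/22}$ with probability tending to one as $\theta\to0$.

\section{Practical Considerations}\label{sec:practical}
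We comment on the use of a shuffle within basis sketching and compare it with more expensive selection rules.

\subsection{Shuffling Within Basis Sketching}
A shuffle costs no function evaluations. If a fresh one is drawn in each iteration, Theorems~\ref{thm:upper} and~\ref{thm:fixed} hold conditionally on the entire past of the optimization run. Adding points $x+\Delta w$ along orthonormal directions $w$ perpendicular to the accepted span only changes $\Lambda$ to $\max\{\Lambda,c\}$. Proposition~\ref{prop:error} then gives a conditional probabilistic bound on the error of the sketched interpolation gradient.

These gains are asymptotic. At $n\approx100$ and $\theta=10^{-5}$, the values used in the experiments of \cite{Men}, our upper bounds are too large to certify a model numerically.

\subsection{Other Selection Rules}
Suppose instead that the largest pivot is always accepted, with ties broken by index. Kahan's bank \cite{Kahan} is
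\[
y_j=s^{j-1}e_j-\omega\sum_{i<j}s^{i-1}e_i,\qquad s^{n-1}=\theta,\quad\omega=\sqrt{1-s^2}.
\]
All $n$ points are accepted, and the corner entry of $B^{-1}$ is $\omega(1+\omega)^{n-2}/\theta$. For $\theta\le1/2$ with $\ln(1/\theta)=o(n)$, this gives $\ln\Lambda\ge(1-o(1))\sqrt{2n\ln(1/\theta)}$. So when $N$ and $1/\theta$ are polynomial in $n$, the worst value of $\ln\Lambda$ for one shuffled pass is, up to logarithmic factors, no larger than that for full column pivoting.

Neither rule gives a polynomial bound for small thresholds. When one is needed, an implementation should exchange points, as in \cite{GE,CS}, or should monitor $\|B^+\|_F$ directly.

\section{Conclusion}
We studied the pivot test of basis sketching under a random scanning order. For small thresholds, the worst-case exponent of $1/\theta$ in the geometry constant falls from $n$ to $\sqrt{n\ln N}$, up to a factor $O(\sqrt{\ln n})$. The lower bound applies to every order chosen without looking at the points. For fixed thresholds, the constant becomes quasi-polynomial. We have not closed the gap of $\sqrt{\ln n}$ in \eqref{eq:main}, and we have not optimized the restriction $\theta\le n^{-11}$. In particular, the best power of $1/\theta$ in Theorem~\ref{thm:fixed} is only shown to lie between $1/22$ and $2$.

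\appendix
\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
The proof combines the one-step averaging used for randomly pivoted Cholesky \cite{CETW} with a trace exponential, as in matrix concentration inequalities \cite{Tropp}.

\begin{proof}
Run the test in continuous time, accepting each active point at rate one. This is a finite-state Markov chain whose sequence of acceptances has the law of the shuffled test. Let $k$ be the number of accepted points. Let $\bar y_i$ be the component of $y_i$ orthogonal to their span, and let $r_i=\|\bar y_i\|$. All sums below are over the current active set. Put
\[
A=\sum_i\bar y_i\bar y_i^\top,\qquad h=\ln(1+n/\delta)\ge1,\qquad W=eN/\theta^2.
\]

We first bound $\|A\|$. Accepting $j$ replaces $A$ by a matrix $A'\preceq QAQ$, where $Q=I-uu^\top$ and $u=\bar y_j/r_j$. Let $\phi(a)=e^{ta}-1$. Monotonicity of eigenvalues, followed by Jensen's inequality in an eigenbasis of $QAQ$ on $u^\perp$, gives
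\[
\tr\phi(A')\le\tr\phi(QAQ)\le\tr\phi(A)-u^\top\phi(A)u.
\]
Thus the nonnegative process $Z_t=\tr(e^{tA}-I)+n-k$ falls by at least
\[
u^\top e^{tA}u\ge\bar y_j^\top e^{tA}\bar y_j
\]
when $j$ is accepted. Summed over $j$, the right-hand side equals $\tr(Ae^{tA})$, which is the derivative of $Z_t$ between jumps. Hence $Z_t$ is a supermartingale with $Z_0=n$.

Let $\zeta$ be the first time at which $Z_t\ge n/\delta$. The maximal inequality gives $\Pr(\zeta<\infty)\le\delta$. For $t<\zeta$ we have $t\|A\|<h$, and always $\|A\|\le N$. Also, $\|A\|\ge\theta^2$ while any point is active. So on $\{\zeta=\infty\}$ the test has ended by time $T=h/\theta^2$.

Next, for active $i$, write $\bar y_i=[y_1\ \cdots\ y_N]\alpha_i$, where $\alpha_i\in\R^N$ has $i$th entry one and is otherwise supported on the accepted indices. Accepting $j$ changes $\alpha_i$ to $\alpha_i-r_j^{-2}\langle\bar y_i,\bar y_j\rangle\alpha_j$. Since the active set only shrinks, the drift of $\Phi=\sum_i\|\alpha_i\|^2$ is at most
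\[
-2\sum_{i,j}\frac{\langle\bar y_i,\bar y_j\rangle\langle\alpha_i,\alpha_j\rangle}{r_j^2}
+\sum_j\frac{\bar y_j^\top A\bar y_j}{r_j^4}\,\|\alpha_j\|^2
\ \le\ \frac{3\|A\|}{\theta^2}\,\Phi.
\]
For the first sum we used $|\tr(XC)|\le\|X\|\tr C$, where $C$ is the Gram matrix of the $\alpha_i$ and $X=(\langle\bar y_i,\bar y_j\rangle/r_j^2)_{ij}$ has norm at most $\|A\|/\theta^2$. Initially $\Phi\le N$, and $\int_0^T\min\{N,h/t\}\,dt=h\ln W$. Gronwall's inequality gives
\[
\E\big[\Phi_t\mathbf 1\{t<\zeta\}\big]\le NW^{3h/\theta^2}\qquad(t\le T).
\]

Finally, let $F=\|B^+\|_F^2$ for the current matrix $B$, with $F=0$ initially. In the QR factorization of $B$, accepting $j$ appends the column $\alpha_j/r_j$, restricted to the accepted indices, to the inverse of the triangular factor. So $F$ increases by $\|\alpha_j\|^2/r_j^2$, and its drift is at most $\Phi/\theta^2$. Therefore
\[
\E F_{\min\{\zeta,T\}}\le hN\theta^{-4}W^{3h/\theta^2}.
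\]
By Markov's inequality, with probability at least $1-2\delta$ we have $\zeta=\infty$ and
\[
\Lambda^2\le\delta^{-1}hN\theta^{-4}W^{3h/\theta^2}\le W^{2h+2+3h/\theta^2}\le W^{8h/\theta^2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AEMS} M.~Alipour, O.~Etesami, G.~Maatouk, and A.~Shokrollahi. Irregular product codes. In \emph{IEEE Information Theory Workshop}, 2012.
\bibitem{CS} A.~Chaudhry and K.~Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.
\bibitem{CSS} A.~Chaudhry, K.~Scheinberg, and S.~Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.
\bibitem{CETW} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.
\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
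\bibitem{EMM} Y.~Engel, S.~Mannor, and R.~Meir. The kernel recursive least-squares algorithm. \emph{IEEE Trans. Signal Process.}, 52, 2004.
\bibitem{Epp} E.~N.~W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem{FN} M.~Fischer and A.~Noever. Tight analysis of parallel randomized greedy MIS. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2018.
\bibitem{GE} M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17, 1996.
\bibitem{HP} Y.~P. Hong and C.-T. Pan. A lower bound for the smallest singular value. \emph{Linear Algebra Appl.}, 172, 1992.
\bibitem{Kahan} W.~Kahan. Numerical linear algebra. \emph{Canad. Math. Bull.}, 9, 1966.
\bibitem{Men} M.~Menickelly. Avoiding geometry improvement in derivative-free model-based methods via randomization. arXiv:2305.17336, 2023.
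\bibitem{Muir} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{SU} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
\bibitem{Stein} S.~Steinerberger. Randomly pivoted partial Cholesky: Random how? arXiv:2404.11487, 2024.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{MNH} S.~M. Wild. MNH: A derivative-free optimization algorithm using minimal norm Hessians. In \emph{Tenth Copper Mountain Conference on Iterative Methods}, 2008.
\bibitem{POUND} S.~M. Wild. POUNDERS in TAO: Solving derivative-free nonlinear least-squares problems with POUNDERS. In \emph{Advances and Trends in Optimization with Engineering Applications}. SIAM, 2017.
\bibitem{WRS} S.~M. Wild, R.~G. Regis, and C.~A. Shoemaker. ORBIT: Optimization by radial basis function interpolation in trust-regions. \emph{SIAM J. Sci. Comput.}, 30, 2008.
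\end{thebibliography}

\end{document}
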